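# THE SIZE OF THE COEFFICIENTS IN A PROPER REPLACEMENT OF $m$ COVERING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $m$ constraints of a covering problem in $n$ zero-one variables can sometimes be replaced by one inequality with the same zero-one solutions. This paper asks how large the integer coefficients of that inequality must be. Let $W(m,n)$ be the least sum of their absolute values, in the worst case over such problems. Breuer treated two constraints. For an unrestricted number of constraints, the answer $n^{(1/2+o(1))n}$ follows from work of Muroga, Toda and Takasu, of Håstad, and of Alon and Vũ.

We determine the dependence on $m$. For $m\le n$ we have $\lfloor n/m\rfloor^m\le W(m,n)\le(36n/m)^m$. For $m\le n^2$ and $m/n\to\infty$ we have $W(m,n)=(m/n)^{(1/2+o(1))n}$. Thus $n^2$ constraints can already force coefficients of size $n^{(1/2-o(1))n}$, and $n^{2-\varepsilon}$ constraints cannot.

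Allowing several inequalities does not remove the difficulty. For $k$ at most polynomial in $n$, there is a system of at most $kn^2$ constraints which is replaceable by one inequality, but in which every replacement by at most $k$ inequalities has a coefficient of size $n^{(1/2-o(1))n}$.

## THE COEFFICIENT PROBLEM

Let $A_1,\dots,A_m$ be nonempty subsets of $\{1,\dots,n\}$, none containing another. They are the *rows* of the covering system

$$\sum_{j\in A_i}P_j\ge 1\quad(i=1,\dots,m),\qquad P_j\in\{0,1\}. \tag{1}$$

A *replacement* for (1) is a system of linear inequalities in the same variables, with integer data of either sign, that has the same zero-one solutions. Breuer [1] calls it *proper* (a P.R.) if it has fewer inequalities than (1). We call (1) a *threshold system* if it has a replacement consisting of one inequality.

The *weight* of an inequality $\sum d_jP_j\ge d_0$ is $\sum_{j\geq 1}|d_j|$. The weight of a replacement is the largest weight of its inequalities. For a threshold system, take the least weight of a replacement with at most $k$ inequalities. Let $W_k(m,n)$ be the maximum of this number over all threshold systems with at most $m$ rows and at most $n$ variables. We write $W=W_1$.

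Two conventions in [1] differ slightly from ours. There $|d_0|$ is included in the size of an inequality, which at most doubles it. Rows are also required to have at least two elements. This can be arranged by adding one new variable to every row, which keeps the system threshold and does not lower the required weight.

Theorem 4 of [1] gives the minimal integer P.R. of two rows, and its weight is of order $n^2$ in the worst case. Later work on aggregation, such as [2, 3], is mainly concerned with the number of inequalities. The size of the coefficients has been studied in threshold logic. Muroga, Toda and Takasu [4] proved the upper bound $n^{n/2}2^{O(n)}$. Håstad [5] proved the lower bound $n^{n/2}2^{-O(n)}$ when $n$ is a power of two, and Alon and Vũ [6] extended it to all $n$.

These results do not control the number of rows, which may be exponential in $n$. A covering problem, however, is given by listing its rows. For polynomially many rows, the best lower bound we know of in the literature is the classical $2^{\Omega(n)}$, given by the function $x_1\vee x_2(x_3\vee x_4(\cdots))$; see [7].

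Our results are as follows. Logarithms are to base 2, and $c,C$ are positive absolute constants.

**Theorem 1:**

a) If $1\le m\le n$, then $\lfloor n/m\rfloor^m\le W(m,n)\le(36n/m)^m$.

b) If $n\ge2$, $m\ge 2n$ and $\rho=\min(m/n,\,n)$, then
$$\left(\frac{c\sqrt\rho}{\log^3\rho}\right)^{n}\le W(m,n)\le\left(C\sqrt\rho\right)^n .$$

The lower bound in b) is the main construction of the paper. It is the case $k=1$ of part a) of the next theorem.

**Theorem 2:**

a) Suppose that
$$\max(2,\log k)\le\rho\le\min\left(\frac{m}{kn},\ \frac{n}{\log 2k}\right). \tag{2}$$
Then $W_k(m,n)\ge(c\sqrt\rho/\log^3\rho)^n$.

b) If $1\le k\le m$, then $W_k(m,n)\le(C\sqrt{m/k})^n$.

Taking $\rho=n/\log 2k$ and using $W_k\le W$, we obtain:

**Corollary 1:** If $k\le n^{O(1)}$, then $W_k(kn^2,n)=n^{(1/2+o(1))n}$.

For example, a system with at most $n^{100}$ rows may collapse to one inequality, although even a reduction to $n^{98}$ inequalities requires coefficients of essentially the largest order that any threshold function can need.

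Section A describes the rows of a threshold system by a tree. Section B contains two elementary constructions. The upper bounds are proved in Section C and the main lower bound in Section D. Table I summarizes Theorem 1.

## A. PROPERTIES OF THRESHOLD SYSTEMS

Put $x_j=1-P_j$. Let $f(x)=1$ if the support of $x$ contains a row, and $f(x)=0$ otherwise. The rows are the minimal true points of $f$, and the solutions of (1) correspond to its false points.

In this section (1) is a threshold system with exactly $m$ rows, and every variable occurs in some row. We number the variables so that
$$f(x)=1\iff w\cdot x\ge\theta,\qquad w_1\ge\dots\ge w_n>0 .$$

**Definitions:**

1. A binary word of length at most $n$ is true or false according to the value of $f$ at the point obtained by appending zeros.
2. The *word of a row* is its incidence vector, cut off after the last 1.
3. The *row tree* $\mathcal T$ consists of all prefixes of words of rows. An edge from $v$ to $v0$ is a *zero edge at position* $|v|+1$. Since no row contains another, $\mathcal T$ has $m$ leaves.

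We use the following fact repeatedly.

$$\text{The shortest true prefix of a true point is the word of a row.} \tag{3}$$

Indeed, deleting the last 1 of this prefix makes it false, and every other 1 in it is at least as heavy.

Parts a) and b) of the next theorem are forms of facts used in the dualization of regular functions [8, 9].

**Theorem 3:**

a) $\mathcal T$ has exactly $m-1$ zero edges.

b) Every maximal false point has the form $v01\cdots1$ with $v\in\mathcal T$, where the final string of ones may be empty.

c) The positions $1,\dots,n$ can be divided into $r\le 2m-1$ intervals, called *blocks*, such that every row is a union of blocks and at most $m$ blocks have more than one element.

**Proof:** a) Suppose $v0\in\mathcal T$. A row beginning with $v0$ has a later 1, so $v$ is false. Moving that 1 to position $|v|+1$ gives a true point. By (3), $v1\in\mathcal T$. Hence the zero edges correspond to the nodes with two children, and there are $m-1$ of these.

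b) Let $j$ be the last zero position of a maximal false point $x$. Then $x+e_j$ is true, and its shortest true prefix has length at least $j$. By (3), $x_1\cdots x_{j-1}\in\mathcal T$.

c) Let $Z$ be the set of positions of zero edges and $E$ the set of lengths of words of rows. Then $|Z|\le m-1$, $|E|\le m$ and $n\in E$.

We claim that $j\in Z\setminus E$ implies $j+1\in Z$. Otherwise some row begins with $v01$, where $|v|=j-1$. Exchanging these last two symbols gives a true point beginning with $v10$. Its shortest true prefix is longer than $v$, and it is not $v1$, since $j\notin E$. So $v10\in\mathcal T$ and $j+1\in Z$, a contradiction.

Now cut $1,\dots,n$ after each element of $E$. By the claim, each resulting interval consists of positions outside $Z$ followed by positions in $Z$. Take the first part, if nonempty, as one block, and take each position in $Z$ as a block by itself. A position $j\notin Z$ belongs to a row exactly when the word of that row has length at least $j$. Hence every row is a union of blocks. ∎

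## B. ELEMENTARY CONSTRUCTIONS

### 1. Systems with few rows

We prove the lower bound in Theorem 1a) by nesting the two-row configuration of [1, Theorem 4]. Let $s=\lfloor n/m\rfloor$, and let $f_1$ be the conjunction of $s$ variables. Using $s$ new variables at each step, put
$$f_{i+1}=y_1y_2\cdots y_{s-1}\,(y_0\vee f_i).$$
Conjunction or disjunction with a new variable preserves the threshold property. Hence $f_m$ gives a threshold system with $m$ rows and $sm$ variables.

Consider an integer realization of $f_{i+1}$. All its coefficients are positive. Setting $y_0=0$ and $y_1=\dots=y_{s-1}=1$ gives a realization of $f_i$; let $S$ be its weight.

The point with ones exactly at $y_0,\dots,y_{s-1}$ is true. For $j\ge1$, the point whose only zero is $y_j$ is false. So the coefficient of $y_j$ exceeds $S$, and the total weight is at least $sS$. By induction $f_m$ requires weight at least $s^m$. ∎

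### 2. Systems defined by lists of forms

**Definition:** Let $L_1,L_2,\dots$ be a finite list of affine forms. Its *sign* at a zero-one point is the sign of the first nonzero value in the list, or zero if all the values vanish. The list has *size at most $M$* if its sign is computed by a decision tree which reads one variable at each node and has at most $M$ leaves.

For sufficiently small $\varepsilon>0$, the single form $\sum\varepsilon^iL_i$ has the same sign as the list at every zero-one point.

**Theorem 4:** Suppose that a list of size at most $M$ is negative at some zero-one points but not at all of them. Then, after some variables are complemented, its negative points are the solutions of a threshold system with at most $M$ rows.

**Proof:** Complement variables so that $\sum\varepsilon^iL_i$ has nonnegative coefficients. Let $f$ be true where this form is nonnegative. Then $f$ is a nonconstant positive threshold function. A minimal true point must be the least point of the subcube belonging to its leaf, so there are at most $M$ such points. Take them as rows and put $P=\mathbf 1-x$. ∎

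## C. THE WEIGHT OF A REPLACEMENT (UPPER BOUNDS)

As in [4], we estimate a vertex of the polyhedron of realizations by Cramer's rule. The use of one unknown for each class of interchangeable variables is also known; see Freixas and Kurz [10]. The dependence on $m$ comes from the row tree, which allows the determinant to be made sparse.

**Theorem 5:** Let a threshold system be as in Section A, and let its blocks have sizes $n_1,\dots,n_r$. Then it has a one-inequality replacement of weight at most
$$n_1\cdots n_r\cdot\min\left(r+1,\ 14+\frac{8m}{r+1}\right)^{(r+1)/2}. \tag{4}$$

**Proof:** Give every variable in block $i$ the same unknown coefficient $g_i$, and let $w$ now denote the resulting vector. Consider the polyhedron in $(g,\theta)$ defined by
$$g\ge0,\qquad w\cdot x-\theta\ge0\ \ (x\text{ a row}),\qquad w\cdot x-\theta\le-1\ \ (x\text{ maximal false}).$$
Each of its points realizes $f$. It is nonempty, because $f$ is symmetric within each block, so that any realization can be averaged and scaled. It contains no line. It therefore has a vertex, determined by $r+1$ independent equations.

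Let $\Delta$ be the absolute value of the determinant of these equations. Multiplying the vertex by $\Delta$ gives an integer realization of weight $\Delta\sum n_ig_i$.

Introduce the new unknowns $s_i=n_1g_1+\dots+n_ig_i$. For $x\in\mathbb R^n$, let $\bar x_i$ be the average of $x$ over block $i$, and put $\bar x_{r+1}=0$. Then
$$w\cdot x=\varphi(x)\cdot s,\qquad\text{where }\varphi(x)_i=\bar x_i-\bar x_{i+1}.$$
This substitution divides the determinant by $n_1\cdots n_r$. By Cramer's rule the weight is
$$\Delta s_r=n_1\cdots n_r\,|\det Q|,$$
where $Q$ is the matrix of the equations in $(s,\theta)$ with the column of $s_r$ replaced by the right-hand sides. All entries of $Q$ lie in $[-1,1]$. Hadamard's inequality gives $|\det Q|\le(r+1)^{(r+1)/2}$.

For the other estimate, let $x^1,\dots,x^u$ be the rows and maximal false points used in the equations. Assign to $x^i$ a node $v^i$ of $\mathcal T$: its word if it is a row, and the node given by Theorem 3b) otherwise. Let $\zeta(v)$ be the incidence vector of the zeros in the word $v$. Then
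$$x^i=y^i-\zeta(v^i),$$
where $y^i$ is either of the form $1\cdots10\cdots0$ or of the form $\mathbf 1-e_j$. We have
$$\|\varphi(e_j)\|_1\le2,\qquad\|\varphi(y^i)\|_1\le3 .$$

Number the points so that their nodes are in depth-first order. Let $v^0$ be the root, and put $x^0=y^0=0$. The nodes below any given edge are consecutive in this order. Hence each edge lies on at most two of the paths from $v^{i-1}$ to $v^i$. Moreover, $\|\zeta(v^i)-\zeta(v^{i-1})\|_1$ is at most the number of zero edges on that path. By Theorem 3a),
$$\sum_{i=1}^u\|\varphi(x^i)-\varphi(x^{i-1})\|_1\le4(m-1)+6u. \tag{5}$$

For $i=u,u-1,\dots,2$, subtract the equation of $x^{i-1}$ from that of $x^i$. This does not change $\det Q$. The entries counted in (5) lie in $[-2,2]$, so their squares sum to at most $8m+12u$. The coefficient of $\theta$ and the right-hand side contribute at most 2 more per equation. Each remaining equation has the form $\varphi(e_j)\cdot s=0$ and contributes at most 2.

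The squares of all entries of the transformed matrix thus sum to at most $8m+14(r+1)$. Hadamard's inequality and the inequality of the means now give (4). ∎

**Proof of the upper bounds in Theorem 1:** Discard variables which occur in no row. The estimates below remain valid if the system has fewer than $m$ rows or fewer than $n$ variables. Note that $(14+8m/y)^{y/2}$ increases with $y$.

Let $m\le n$. Theorem 3c) gives $r+1\le2m$ and $\prod n_i\le(1+n/m)^m$. Hence (4) is at most $(2n/m)^m18^m$.

Let $m\ge2n$. Now use $r\le n$ and $\prod n_i\le2^n$. Then (4) is at most $2^n(15\rho)^{(n+1)/2}$. Since $\rho\le n$, this is at most $(C\sqrt\rho)^n$. ∎

**Proof of Theorem 2b):** We may assume $n\ge2$. Put $m'=\lceil2mn/k\rceil$, and call a node of $\mathcal T$ heavy if more than $m'$ leaves lie below it. At each of the depths $0,\dots,n-1$ there are fewer than $m/m'$ heavy nodes. So there are fewer than $k$ in all, and deleting them leaves at most $k$ subtrees.

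Let $v$ be the root of one of these subtrees. By (3), the rows below $v$ are obtained by appending to $v$ the minimal true points of the restriction $f(v,\cdot)$. They therefore define the conjunction of this restriction with the variables that equal 1 in $v$. This is a threshold function.

Replacing each group of rows separately gives $W_k(m,n)\le W(m',n)$. Since $2n\le m'\le3mn/k$, the upper bound in Theorem 1b) applies. ∎

## D. THE WEIGHT OF A REPLACEMENT (CONSTRUCTION)

We use the following published result.

**Theorem (Alon and Vũ [6]):** There is a constant $c_0>0$ such that, for every $B\ge1$, some nonsingular $B\times B$ zero-one matrix has an inverse with an entry of absolute value at least $(c_0\sqrt B)^B$.

In view of Theorem 4, we want a list of small size which singles out the rows of such a matrix. One could give each row a selector variable, but this doubles the number of variables, and coefficients placed on the selectors could then separate the rows cheaply. We shall instead let many copies of the matrix share one set of selectors, which cancel when one copy is subtracted from another.

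The copies are chained so that their large inverse entries multiply, in the spirit of the supermultiplicativity argument in [6]. A related task, describing the rows of a large linear relation with few additional variables and equations, arises in [11] in the study of trades in simple games. Here the size of the decision tree must be controlled as well.

**Definitions:** Let $w\in\mathbb R^N$ and $p\in\{0,1\}^N$. All points $x$ below are zero-one points.

1. A vector $d$ *follows $(w,p)$ with gap* $g>0$ if $d\cdot(x-p)\ge g$ whenever $w\cdot(x-p)>0$, and $d\cdot(x-p)\le-g$ whenever $w\cdot(x-p)<0$.
2. The pair $(w,p)$ is an $(N,M,\Lambda)$-*comparator* if it has the following three properties.
   - The form $w\cdot(x-p)$ vanishes only at $x=p$.
   - Its sign is computed by a decision tree with at most $M$ leaves.
   - Whenever $d$ follows $(w,p)$ with gap $g$, the form $d\cdot(x-p)$ takes a value at least $\Lambda g$ and a value at most $-\Lambda g$.

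**Theorem 6:** Let $b\ge8$ be an integer and let $q=\lceil\log b\rceil$. There is an $(N,M,\Lambda)$-comparator with
$$N=\Theta(bq^2),\qquad M=O(b^2q^6),\qquad\Lambda\ge(c_1\sqrt b)^N,$$
where $0<c_1\le1$ is an absolute constant.

**Proof:**

*Step 1. A relation with a large coefficient.* Let $G$ be a matrix of order $b-1$ given by the theorem of Alon and Vũ. Number its rows $G_i$ so that, for some $s$,
$$\chi=|(G^{-1})_{s1}|\ge(c_0\sqrt{b-1})^{b-1}.$$
Define $b+1$ vectors in $\{0,1\}^b$ by
$$a_0=(e_s,1),\qquad a_i=(G_i,1)\quad(1\le i<b),\qquad a_b=(0,1).$$
They span $\mathbb R^b$, so up to a scalar they satisfy exactly one linear relation. Since $e_s=\sum_i(G^{-1})_{si}G_i$, this relation can be written
$$\sum_{i=0}^b\mu_ia_i=0,\qquad\mu_0=1,\quad|\mu_1|=\chi,\quad\sum_i\mu_i=0. \tag{6}$$

*Step 2. The test points.* Put $T=\binom q2-1$. Let $\pi_0,\dots,\pi_T$ be the vectors in $\{0,1\}^q$ with exactly two ones. The variables are

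- two single variables $\xi,\eta$;
- selectors $u=(u_0,\dots,u_b)$ and $v\in\{0,1\}^q$;
- for each $j=1,\dots,b$, vectors $z_j=(z_{j0},\dots,z_{jT})$ and $\sigma_j\in\{0,1\}^q$;
- linking variables $y=(y_0,\dots,y_T)$.

Their number is $N=(b-1)T+O(bq)=\Theta(bq^2)$.

For $0\le t\le T$ and $0\le i\le b$, define the point $p(t,i)$ by
$$\xi=1,\quad\eta=0,\quad u=e_i,\quad v=\pi_t,\quad z_j=a_{ij}e_t,\quad\sigma_j=(1-a_{ij})\pi_t,\quad y=e_{\tau(t,i)}.$$
Here $\tau(t,0)=t$ for all $t$, $\tau(t,1)=t+1$ for $1\le t<T$, and $\tau(t,i)=0$ in all other cases.

For $1\le t\le T$, let $Y_t\in\mathbb R^N$ have entry $1$ at $y_t$, entry $-1$ at $y_0$, and zeros elsewhere. Put $Y_{T+1}=0$, and let
$$R_t=\sum_i\mu_i\,p(t,i).$$
By (6), the $\xi,\eta,v,z,\sigma$ parts of $R_t$ vanish. Its $u$ part is $\mu$, whatever the value of $t$. The $y$ part of $R_0$ is zero, and
$$R_t-R_0=Y_t+\mu_1Y_{t+1}\qquad(1\le t\le T). \tag{7}$$
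Multiply (7) by $(-\mu_1)^{t-1}$ and sum over $t$. The right side telescopes, and we obtain coefficients $\nu_{ti}$ with
$$Y_1=\sum_{t,i}\nu_{ti}\,p(t,i),\qquad\sum_{t,i}\nu_{ti}=0,\qquad|\nu_{T1}|=\chi^T. \tag{8}$$

The points $p(t,i)$ are linearly independent. To see this, suppose $\sum\lambda_{ti}p(t,i)=0$. The coordinates $z_{jt}$ give $\sum_i\lambda_{ti}a_i=0$ for each $t$. Hence $\lambda_{ti}=\lambda_t\mu_i$ for some numbers $\lambda_t$, and $\sum\lambda_tR_t=0$. By (7), the coordinates $y_1,\dots,y_T$ give in turn $\lambda_1=\dots=\lambda_T=0$. The $u$ part then gives $\lambda_0=0$.

Put $p=p(0,0)$. By independence there is a linear form $\ell$ which vanishes at $p$ and which, at every other test point $p(t,i)$, equals $1$ if $\nu_{ti}\ge0$ and $-1$ if $\nu_{ti}<0$.

*Step 3. The list.* Take the following forms in the order given.

(i) $\xi-1$, and then $\eta$.

(ii) $\sum_iu_i-1$, and then $\sum_lv_l-2$.

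(iii) For $j=1,\dots,b$ in turn, the form $\sum_tz_{jt}-\sum_ia_{ij}u_i$, followed by the $q$ coordinates of $\sigma_j+\sum_tz_{jt}\pi_t-v$.

(iv) $\sum_ty_t-1$.

(v) $\ell(x)$, followed by the $N$ coordinates of $x-p$.

All these forms vanish at $p$, and at no other point do they all vanish. Combining them as in Section B gives a form $w\cdot(x-p)$ with the same sign as the list. The forms (i)–(iv) vanish at every test point, so the sign there is that of $\ell$.

*Step 4. The size of the list.* The tree evaluates the forms in order and stops at the first nonzero sign. To compare a sum of $L$ unread variables with a known integer $s\in\{0,1,2\}$, it reads until $s+1$ ones have appeared or no variables remain. This produces $O(L^{s+1})$ branches.

Thus (i) and (ii) produce $O(b^2+bq^3)$ leaves. They leave $(b+1)(T+1)$ branches undecided, one for each choice of $u=e_i$ and $v=\pi_t$.

Fix such a branch and consider stage $j$ of (iii). The first form produces $O(T^2)$ branches, of which at most $T+1$ remain undecided. On each of these the required value of $\sigma_j$ is known, so checking it produces at most $q+1$ branches.

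Exactly one branch survives the whole stage. If $a_{ij}=0$, then $z_j=0$ and $\sigma_j=\pi_t$ are forced. If $a_{ij}=1$, then $z_j=e_{t'}$ for some $t'$, and $\sigma_j=\pi_t-\pi_{t'}$. This vector is nonnegative only for $t'=t$.

Hence each of the $b$ stages adds $O(T^2)$ leaves. Form (iv) adds $O(T^2)$ more. On the branches that survive it all variables have been read, so (v) needs no further branching. Altogether
$$M=O(b^2T^3)=O(b^2q^6).$$

*Step 5. The amplification.* Let $d$ follow $(w,p)$ with gap $g$. By (8) and the choice of $\ell$,
$$d\cdot Y_1=\sum_{t,i}\nu_{ti}\;d\cdot\bigl(p(t,i)-p\bigr)\ge\chi^Tg,$$
because every term is nonnegative and the term $(T,1)$ is at least $\chi^Tg$.

Let $H^+$ and $-H^-$ be the maximum and the minimum of $d\cdot(x-p)$ on the face $\xi=1$, $\eta=0$. Then $H^++H^-$ is the sum of the absolute values of the coefficients of $d$ other than $d_\xi$ and $d_\eta$. So $H^++H^-\ge d\cdot Y_1\ge\chi^Tg$.

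Changing $\eta$ to 1 at any point of this face makes the list positive. Applied to a minimizing point, this gives $d_\eta\ge H^-$. Applied to a maximizing point, it then gives a value $d_\eta+H^+\ge\chi^Tg$.

Likewise, changing $\xi$ to 0 makes the list negative. This gives $d_\xi\ge H^+$, and then a value $-d_\xi-H^-\le-\chi^Tg$. We may therefore take $\Lambda=\chi^T$.

Finally, $(b-1)T=N-O(N/q)$ and $b^{1/q}\le2$. Hence $\Lambda\ge(c_1\sqrt b)^N$. ∎

We next place comparators in series. Each is used in two ways, centered at $p$ and centered at $\mathbf 1-p$, much as in the classical self-dualization of a threshold function [7]. An inequality which excludes points of both kinds must follow the comparator. As in Theorem 5 of [1], the pigeonhole principle supplies one inequality that excludes many prescribed points.

**Theorem 7:** Let an $(N,M,\Lambda)$-comparator be given. Let $1\le\beta\le\kappa$ and $1\le D'\le D$ be integers, and put $h=\lceil\log(\kappa+1)\rceil$. Suppose there are $D$ linear forms on $\mathbb F_2^\kappa$ such that, on every subspace of dimension $\beta$, at least $D'$ of them are not identically zero.

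Then there is a threshold system with $\kappa+D(N+h)$ variables and at most $2^\kappa D(2^h+M)$ rows, for which every replacement with at most $2^{\kappa-\beta}$ inequalities has weight at least $\Lambda^{D'}$.

**Proof:** Write the $i$-th form as $\sum_{j\in I_i}s_j \bmod 2$. The variables are $s\in\{0,1\}^\kappa$ and, for each $i=1,\dots,D$, bits $\gamma_{i0},\dots,\gamma_{i,h-1}$ and a vector $x_i\in\{0,1\}^N$. Take the list $F_1,G_1,\dots,F_D,G_D$, where
$$F_i=\sum_l2^l\gamma_{il}-\sum_{j\in I_i}s_j,\qquad G_i=w\cdot(x_i-p)-\gamma_{i0}\;w\cdot(\mathbf 1-2p).$$
Given $s$, the equation $F_i=0$ determines the bits $\gamma_{il}$, and it makes $\gamma_{i0}$ the value of the $i$-th form. The equation $G_i=0$ then forces $x_i=p$ if $\gamma_{i0}=0$, and $x_i=\mathbf 1-p$ if $\gamma_{i0}=1$. So the list vanishes at exactly one point $X(s)$ for each $s$.

For either value of $\gamma_{i0}$, the sign of $G_i$ is computed with at most $M$ leaves. When $\gamma_{i0}=1$, one applies the tree of the comparator to $\mathbf 1-x_i$ and reverses the sign. Reading $s$ first, we see that the list has size at most $2^\kappa D(2^h+M)$. Theorem 4 gives a threshold system with the stated number of rows.

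Complementing variables does not change weights. We may therefore regard a replacement as a system of integer inequalities $d\cdot X\le d_0$ whose solutions are the negative points of the list. Each $X(s)$ violates at least one of them. If there are at most $2^{\kappa-\beta}$ inequalities, then one of them is violated by $X(s)$ for all $s$ in a set $S$ with $|S|\ge2^\beta$. Fix this inequality, and let $d_i$ be its vector of coefficients on $x_i$.

The differences of elements of $S$ span a subspace of dimension at least $\beta$. So we can choose $D'$ indices $i$ for which $\gamma_{i0}$ takes both values on the points $X(s)$, $s\in S$. We show that, taken from last to first, the corresponding vectors $d_i$ follow $(w,p)$ with gaps $1,\Lambda,\dots,\Lambda^{D'-1}$.

Let $i$ be a chosen index, and let $s\in S$. In $X(s)$, change $x_i$ so that $G_i$ becomes negative. The resulting point is a solution, and it remains one if any later vector $x_{i'}$ is also changed. Every solution has a smaller value of $d\cdot X$ than $X(s)$ has.

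If $i$ is the last chosen index, the change in $x_i$ lowers $d\cdot X$ by at least $g=1$, by integrality.

Otherwise, let $i'$ be the next chosen index, and suppose that $d_{i'}$ follows $(w,p)$ with gap $g'$. Starting from either $p$ or $\mathbf 1-p$, we can raise $d_{i'}\cdot x_{i'}$ by at least $\Lambda g'$. In the first case we use the large positive value in the definition of a comparator. In the second we use the complement of a point with a large negative value. Hence the change in $x_i$ alone must lower $d\cdot X$ by at least $g=\Lambda g'$.

Now take $s\in S$ with $\gamma_{i0}=0$. We obtain $d_i\cdot(x-p)\le-g$ whenever $w\cdot(x-p)<0$. Next take $s\in S$ with $\gamma_{i0}=1$, and put $x_i=\mathbf 1-x$. We obtain $d_i\cdot(x-p)\ge g$ whenever $w\cdot(x-p)>0$. Thus $d_i$ follows $(w,p)$ with gap $g$, which completes the induction.

For the first chosen index, $d_i\cdot(x-p)$ takes a value at least $\Lambda^{D'}$. The weight of the inequality is at least this value. ∎

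**Proof of Theorem 2a):** Let $K$ be a large absolute constant, to be fixed below. We may assume that $\rho$ is large in terms of $K$, since for bounded $\rho$ the assertion holds with a small enough $c$. The implied constants below do not depend on $K$. Put
$$b=\left\lfloor\frac{\rho}{K\log^6\rho}\right\rfloor,\qquad q=\lceil\log b\rceil,$$
so that $q\le\log\rho\le2q$. Take the comparator of Theorem 6, and put
$$\beta=\lceil2\log(eq)\rceil+1,\quad\kappa=\lceil\log k\rceil+\beta,\quad h=\lceil\log(\kappa+1)\rceil,\quad D=\left\lfloor\frac{n-\kappa}{N+h}\right\rfloor .$$
Then $2^{\kappa-\beta}\ge k$ and $2^\kappa=O(kq^2)$.

By (2) we have $\log k\le\rho$. Hence $\kappa=O(\rho)$, $h=O(q)$ and $2^h\le b^2$. Also by (2), $\rho\le n$ and $\kappa=O(q\log2k)=O(qn/\rho)$. Since $N=O(\rho/q^4)$, it follows that
$$DN\ge n-O(n/q),\qquad D=\Omega(nq^4/\rho),\qquad D\ge2\kappa q. \tag{9}$$

Choose $D$ linear forms on $\mathbb F_2^\kappa$ independently and uniformly. Put $u=\lceil D/q\rceil$, so that $u\ge2\kappa$. A random form vanishes on a given subspace of dimension $\beta$ with probability $2^{-\beta}$. The probability that at least $u$ of the forms vanish on some such subspace is therefore at most
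$$2^{\beta\kappa}\binom Du2^{-\beta u}\le\left(eq\,2^{-\beta/2}\right)^u<1 .$$
So Theorem 7 applies with $D'=D-u+1\ge D(1-1/q)$.

The resulting system has at most $n$ variables. Its number of rows is at most
$$2^\kappa D(2^h+M)=O\!\left(kq^2\cdot\frac n{bq^2}\cdot b^2q^6\right)=O(kn\rho/K).$$
By (2), this is at most $m$ once $K$ is large enough.

By (9), $n-O(n/q)\le ND'\le n$. Every replacement with at most $k$ inequalities therefore has weight at least
$$\Lambda^{D'}\ge c_1^{\,n}\,b^{\,n/2-O(n/q)}\ge\left(\frac{c\sqrt\rho}{\log^3\rho}\right)^n .$$
This proves Theorem 2a). Taking $k=1$ completes the proof of Theorem 1. ∎

Two gaps remain. The bounds in Theorem 1b) differ by a factor of order $\log^3\rho$ in the base. Also, Theorem 2 shows that reducing the number of rows of a threshold system by a factor $n^2$ can force weight $n^{(1/2-o(1))n}$, while reducing it by a factor $n^{1-\varepsilon}$ cannot. We have not located the transition between these two factors.

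## TABLE I

Worst-case weight of a single replacing inequality, as $n\to\infty$

| Number of rows | $\log W(m,n)$ |
|---|---|
| $m=o(n)$ | $(1+o(1))\,m\log(n/m)$ |
| $m=\Theta(n)$ | $\Theta(n)$ |
| $m/n\to\infty$ and $m\le n^2$ | $(\tfrac12+o(1))\,n\log(m/n)$ |
| $m\ge n^2$ | $(\tfrac12+o(1))\,n\log n$ |

The entries follow from Theorem 1 and the fact that $W(m,n)$ is nondecreasing in $m$.
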